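\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{oracle}{Oracle}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}

\title{Target Q-learning with Greedy Resampling:\\ The Minimax Sample Complexity of Finite MDPs with an Adaptive Generative Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Target Q-learning solves a discounted MDP with $S$ states, $A$ actions and effective horizon $H=(1-\gamma)^{-1}$ from $\tO(SAH^4\eps^{-2})$ calls to a generative oracle. The best bound known for any algorithm is $O(SAH^3\eps^{-2}\log(SA/\delta))$, which is optimal if the queries are fixed in advance. We show that resampling the greedy actions beats this bound, and we determine the minimax sample complexity with adaptive queries up to absolute constants. It is $\Theta(SAH^3\eps^{-2}\log(S/\delta))$ for an $\eps$-optimal policy or value function, and $\Theta(SA\eps^{-2}[H^3\log(S/\delta)+H^2\log A])$ for the optimal Q-function. A variant of target Q-learning with a replay buffer attains these upper bounds for every $\gamma\in(0,1)$ and $\eps\in(0,H]$. A model-free variant attains the bounds for the value function and the Q-function up to an additive $\tO(SAH)$, in both samples and running time.
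\end{abstract}

\section{Introduction}

Practical implementations of Q-learning usually bootstrap from a periodically frozen copy of the Q-function, called the target network \citep{mnih}. The cost of freezing has been studied in the tabular setting \citep{lee,lxy,weissmann}. In particular, Li, Xu and Yu \citep{lxy} showed that sequential target Q-learning (SeqTQ-learning) estimates $Q^\star$ to accuracy $\eps$ from $\tO(SAH^4\eps^{-2})$ samples when $\gamma>1/2$. Here $S$ and $A$ are the numbers of states and actions, and $H=1/(1-\gamma)$.

Other algorithms do better. Variance reduction replaces $H^4$ by $H^3$ for $\eps\le1$ \citep{sidford,wainwright}. The range was extended to $\eps\le\sqrt H$ in \citep{jin}, and recently to all $\eps<H$ by Chen, Lu and Zhang \citep{clz}. For model-based methods the full range was reached in \citep{li2020}. Zurek and Chen \citep{zc} then proved that the plug-in method needs only $O(SAH^3\eps^{-2}\log(SA/\delta))$ samples, where $\delta$ is the failure probability, and that no algorithm with \emph{nonadaptive} queries does better. For adaptive queries, the lower bound of \citep{feng} has $\log(1/\delta)$ in place of $\log(SA/\delta)$. In this manuscript, we close this gap. Neither bound is tight: the correct factor is $\log(S/\delta)$.

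First, we propose \textbf{ElimTQ-learning} (eliminating target Q-learning). It runs target Q-learning on a replay buffer, repeatedly resamples the greedy actions, and discards actions that were never greedy. It finds an $\eps$-optimal policy from $O(SAH^3\eps^{-2}\log(S/\delta))$ samples. This is below the nonadaptive lower bound when $\log A\gg\log(S/\delta)$. In bandits, $\log A$ is removed by median elimination \citep{evendar}, whose schedule of tolerances we borrow; see \citep{kalyanakrishnan,cgl} for the selection of several arms. In an MDP the ranking of the actions at one state depends on which actions survive elsewhere, so a different elimination rule and analysis are needed.

Second, we show that the buffer is not needed for estimating $V^\star$ or $Q^\star$. \textbf{MultiTQ-learning} (multi-target Q-learning) adds greedy resampling to the dyadic scheme of \citep{clz}. It has the same memory as that scheme, and it lowers the factor in the leading term from at least $\log(SAH/\delta)$ to $\log(S/\delta)$. Its analysis also gives a faster solver for MDPs with known transitions.

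Finally, we prove matching lower bounds for all adaptive algorithms. Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering\small
\caption{Sample complexity of solving finite MDPs with a generative oracle. For the output $Q$, add $SAH^2\eps^{-2}\log A$ to the bounds of Theorems~\ref{thm:elim}, \ref{thm:multi} and~\ref{thm:lower}.}
\label{tab}
\begin{tabular}{c|c|c|c}
Algorithm/Lower Bound & Sample Complexity & Output & Memory\\ \hline
SeqTQ-learning \citep{lxy} & $\tO(SAH^4\eps^{-2})$ & $Q$ & $SA$\\
Truncated value iteration \citep{jin} & $\tO(SAH^3\eps^{-2}+SAH^2)$ & $\pi,V$ & $SA$\\
Dyadic value iteration \citep{clz} & $\tO(SAH^3\eps^{-2})$ & $\pi,V$ & $SA\log(2H)$\\
Plug-in \citep{zc} & $O(SAH^3\eps^{-2}\log(SA/\delta))$ & $\pi,Q$ & $S^2A$\\ \hline
ElimTQ-learning (Theorem~\ref{thm:elim}) & $O(SAH^3\eps^{-2}\log(S/\delta))$ & $\pi,V$ & $S^2A$\\
MultiTQ-learning (Theorem~\ref{thm:multi}) & $O(SAH^3\eps^{-2}\log(S/\delta))+\tO(SAH)$ & $V$ & $SA\log(2H)$\\ \hline
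Nonadaptive lower bound \citep{zc} & $\Omega(SAH^3\eps^{-2}\log(SA/\delta))$ & $\pi$ &\\
Adaptive lower bound \citep{feng} & $\Omega(SAH^3\eps^{-2}\log(1/\delta))$ & $\pi$ &\\
Adaptive lower bound (Theorem~\ref{thm:lower}) & $\Omega(SAH^3\eps^{-2}\log(S/\delta))$ & $\pi,V$ &
\end{tabular}
\end{table}

\section{Preliminary}

We consider an MDP with $S\ge2$ states, $A$ actions at each state, known rewards $r(s,a)\in[0,1]$, an unknown transition kernel $P$, and a discount factor $\gamma\in(0,1)$. For a vector $X$ indexed by states, $P_{sa}X$ and $\Var_{sa}(X)$ denote the mean and variance of $X(s')$ under $s'\sim P(\cdot|s,a)$. The span of $X$ is $\max X-\min X$. Squares and inequalities of vectors are entrywise, and a scalar added to a vector is added to every entry.

The value $V^\pi\in[0,H]^S$ of a stationary policy $\pi$ is its expected discounted return. There is a deterministic optimal policy $\pi^\star$, and its value satisfies
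\[
V^\star(s)=\max_aQ^\star(s,a),\qquad Q^\star(s,a)=r(s,a)+\gamma P_{sa}V^\star .
\]
A policy is $\eps$-optimal if $V^\pi\ge V^\star-\eps$. An estimate of $V^\star$ or $Q^\star$ is $\eps$-accurate if its $\ell_\infty$ error is at most $\eps$. Throughout, $\eps\in(0,H]$ and $\delta\in(0,1)$. The symbols $O,\Omega,\Theta$ hide only absolute constants, while $\tO$ also hides logarithms.

\section{Algorithms and Main Results}

All algorithms access the MDP through the following oracle.

\begin{oracle}[Generative Oracle]
On a query $(s,a)$, the oracle draws a fresh sample from $P(\cdot|s,a)$. A query may depend on the answers to all earlier queries.
\end{oracle}

\subsection{Eliminating Target Q-learning}

Suppose that each state has a set of \emph{active} actions and that each active pair has a buffer of next states. The routine $\textsc{Replay}(N)$ is SeqTQ-learning on these buffers. It starts from $Q_0=0$ and runs $K=\lceil H\log N\rceil$ outer iterations. Iteration $k$ freezes the target $V_k(s)=\max_{a\text{ active}}Q_k(s,a)$ and passes once through each buffer with step sizes $1,\frac12,\frac13,\dots$. This gives
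\[
Q_{k+1}(s,a)=r(s,a)+\gamma\widehat P_{sa}V_k ,
\]
where $\widehat P_{sa}$ is the empirical distribution of the buffer. The routine returns $V_K$ and a deterministic policy $\pi$ that is greedy for $Q_K$.

Let hats denote values in the empirical MDP on the active actions. The iterates are nondecreasing, so $V_K(s)\le r(s,\pi(s))+\gamma\widehat P_{s\pi(s)}V_K$. Together with $\gamma^K\le1/N$, this yields
\begin{equation}\label{eq:replay}
\widehat V^\star-H/N\le V_K\le\widehat V^\pi\le\widehat V^\star .
\end{equation}

\begin{algorithm}[t]
\caption{Eliminating Target Q-learning (ElimTQ-learning)}\label{alg:elim}
\begin{algorithmic}[1]
\State make all actions active; set $m=A$ and $j=0$.
\While{$m\ge64S^2$}
\State set $\eps_j=\frac{\eps}{6}(\frac23)^j$, $\delta_j=2^{-j-3}\delta$, $N=\lceil50H^3\eps_j^{-2}\log(44S/\delta_j)\rceil$, and $T=\lceil m/4\rceil$.
\State give each active pair a new buffer of $N$ samples.
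\For{round $t=1,\dots,T$}
\State obtain $\pi_t$ from $\textsc{Replay}(N)$.
\State for each $s$, add $N$ samples to the buffer of $(s,\pi_t(s))$.
\EndFor
\State at each $s$, keep exactly $T$ of the active actions, including $\pi_1(s),\dots,\pi_T(s)$.
\State set $m=T$ and $j=j+1$.
\EndWhile
\State give each active pair a new buffer of $n=\lceil148^2H^3\eps^{-2}\log(32Sm/\delta)\rceil$ samples.
\State \textbf{output} the value $V$ and the policy $\pi$ returned by $\textsc{Replay}(n)$.
\end{algorithmic}
\end{algorithm}

The factor $\log A$ in earlier bounds ensures that no pair is overestimated. Algorithm~\ref{alg:elim} instead tolerates a fraction of order $1/S$ of overestimated pairs. Such a pair matters only if it becomes greedy, and then it is resampled. There are more rounds than overestimates, so the greedy policy of some round uses none. That round certifies that the surviving actions support a good policy.

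\begin{lem}[One Stage of Elimination]\label{lem:stage}
Let $V_{\rm old}$ and $V_{\rm new}$ be the optimal values of the true MDP restricted to the active actions before and after stage $j$ of the while loop. Conditionally on the earlier stages, $V_{\rm new}\ge V_{\rm old}-\eps_j$ with probability at least $1-2\delta_j$.
\end{lem}

Once fewer than $64S^2$ actions remain, a union bound over all pairs costs only $O(\log S)$, and we can apply the plug-in theorem of \citep{zc}.

\begin{thm}[Sample Complexity of Algorithm~\ref{alg:elim}]\label{thm:elim}
For every MDP, every $\eps\in(0,H]$ and every $\delta\in(0,1)$, Algorithm~\ref{alg:elim} uses
\[
O\left(\frac{SA}{(1-\gamma)^3\eps^2}\log\frac S\delta\right)
\]
samples. With probability at least $1-\delta$, the policy $\pi$ is $\eps$-optimal and $\|V-V^\star\|_\infty\le\eps$.
\end{thm}

\subsection{Multi-Target Q-learning}

ElimTQ-learning stores transition counts, so it is model-based. We now remove the buffer. We use the scheme of \citep{clz}, which builds on \citep{sidford,jin}. In each epoch, an optimistic value $U_k$ decreases by at most $\eta$ per step. Targets are frozen at the times $k_j=2^j\lfloor k/2^j\rfloor$, so that for $k<2^J$,
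\begin{equation}\label{eq:dyadic}
U_k=U_0-\sum_{j=0}^{J-1}X_j,\qquad X_j:=U_{k_{j+1}}-U_{k_j}\in[0,2^j\eta]^S .
\end{equation}
The vector $X_j$ depends on $k$ but changes only when $2^j$ divides $k$. Estimating $P_{sa}U_0$ is the main cost, and this is where we resample greedily.

An \emph{$(X,\lambda)$-label} at $(s,a)$ is the number $X(s')+\lambda(X(s')-X(s''))^2$, where $s',s''$ are two fresh samples from $P(\cdot|s,a)$. Let $K=2^J$ be the power of two in $[2H,4H)$, and set
\[
\Lambda=2\log\frac{50SAH^2}{\eps\delta},\quad I=\left\lceil\log_2\max\Big\{\frac H\eps,\Lambda\Big\}\right\rceil,\quad \theta=\frac1{512J\Lambda},\quad R=\Big\lceil\frac AK\Big\rceil,\quad B=\Big\lceil\frac KA\Big\rceil .
\]
Epoch $i$ uses $\eta=2^{-i}$, $\beta=\eta/64$, $L=2^{I-i}\log(8S/\delta)$, and
\[
\lambda=\frac{\beta}{8H},\qquad N=\Big\lceil\frac{L}{\lambda\beta}\Big\rceil,\qquad \lambda_j=\frac{\theta}{2^j\eta},\qquad n_j=\Big\lceil\frac{J\Lambda}{\lambda_j\beta}\Big\rceil .
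\]
A \emph{batch} consists of $N$ fresh $(U_0,\lambda)$-labels.

\begin{algorithm}[t]
\caption{Multi-Target Q-learning (MultiTQ-learning)}\label{alg:multi}
\begin{algorithmic}[1]
\State set $V(s)=H$ for all $s$.
\For{epoch $i=0,\dots,I-1$}
\State set $U_0=V$; for each $(s,a)$, set $c(s,a)=0$ and let $\mu(s,a)$ be the mean of one batch.
\For{step $k=0,\dots,K-1$}
\For{each $j<J$ such that $2^j$ divides $k$, and each $(s,a)$}
\State let $\mu_j(s,a)$ be the mean of $n_j$ fresh $(-X_j,\lambda_j)$-labels.
\EndFor
\For{each state $s$}
\For{$t=1,\dots,R$}
\State select $a$ maximizing $Q(s,a):=r(s,a)+\gamma\big(\mu(s,a)+\sum_j\mu_j(s,a)+2\beta\big)$.
\State record $v_t=Q(s,a)$ and increase $c(s,a)$ by one.
\State if $B$ divides $c(s,a)$, draw another batch at $(s,a)$ and average it into $\mu(s,a)$.
\EndFor
\State set $U_{k+1}(s)=\max\{U_k(s)-\eta,\ \min\{U_k(s),v_1,\dots,v_R\}\}$.
\EndFor
\EndFor
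\State set $V=U_K$.
\EndFor
\State \textbf{output} $V$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Sample Complexity of Algorithm~\ref{alg:multi}]\label{thm:multi}
For every MDP, every $\eps\in(0,H]$ and every $\delta\in(0,1)$, the output of Algorithm~\ref{alg:multi} satisfies $V^\star\le V\le\min\{V^\star+\eps,H\}$ with probability at least $1-\delta$. The algorithm stores $O(SA\log(2H))$ numbers. The number of samples and the number of arithmetic operations are both
\[
O\left(\frac{SA}{(1-\gamma)^3\eps^2}\log\frac S\delta+\frac{SA\,\Lambda^6}{1-\gamma}\right).
\]
The first term dominates whenever $\eps\le H/\Lambda^3$.
\end{thm}

One more inner loop of target Q-learning turns $V$ into a Q-function.

\begin{cor}[Estimating $Q^\star$]\label{cor:q}
With probability at least $1-\delta$, an $\eps$-accurate estimate of $Q^\star$ is obtained from
\[
O\big(SA\eps^{-2}\,[H^3\log(S/\delta)+H^2\log A]\big)
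\]
samples. With $O(SAH\Lambda^6)$ further samples, $O(SA\log(2H))$ memory suffices.
\end{cor}

\begin{rem}
Apart from the resampling, our analysis differs from \citep{clz} in how it bounds the variance of $X_j$. That paper uses $\tO(SAH^2/u)$ samples for the differences in an epoch with error $u$. We charge their variance to $U_k-V^\star$ and to the action gaps, which gives $\tO(SAH)$ however small $u$ is. This yields the next corollary. The best earlier bound of this form that we know of is $\tO(\nnz(P)+SAH^2)$ \citep{jin}.
\end{rem}

\begin{cor}[Known Transitions]\label{cor:offline}
If $P$ is given and has $\nnz(P)$ nonzero entries, an $\eps$-optimal policy can be computed with probability at least $1-\delta$ in $\tO(\nnz(P)+SAH)$ operations, with only polylogarithmic dependence on $1/\eps$.
\end{cor}

\subsection{Lower Bound for Adaptive Queries}

\begin{thm}[Adaptive Lower Bound]\label{thm:lower}
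Let $S\ge3$, $A\ge2$, $\gamma\ge1/2$, $\eps\le H/80$ and $\delta\le1/4$. Consider any adaptive randomized algorithm that succeeds with probability at least $1-\delta$ on every MDP with these parameters. Its worst-case expected number of queries is
\begin{enumerate}
\item[(a)] $\Omega(SAH^3\eps^{-2}\log(S/\delta))$, if it must output an $\eps$-optimal stationary policy (possibly randomized), or if it must output an $\eps$-accurate estimate of $V^\star$;
\item[(b)] $\Omega(SA\eps^{-2}[H^3\log(S/\delta)+H^2\log A])$, if it must output an $\eps$-accurate estimate of $Q^\star$.
\end{enumerate}
\end{thm}

\begin{rem}
In this range, Theorem~\ref{thm:elim} and Corollary~\ref{cor:q} are therefore optimal up to absolute constants. For policy learning, adaptivity saves a factor of order $\log(SA/\delta)/\log(S/\delta)$. The factor is unbounded in general. It is constant when $A$ is polynomial in $S$, and in that case Theorem~\ref{thm:lower} shows that the plug-in method is optimal even among adaptive algorithms.
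\end{rem}

\begin{rem}
The lower bound of \citep{azar} for estimating $Q^\star$ is often quoted as $\Omega(SAH^3\eps^{-2}\log(SA/\delta))$. Zurek and Chen \citep{zc} report gaps in its proof. Corollary~\ref{cor:q} shows that the bound is false if it is read as a statement about adaptive algorithms for all $S$ and $A$: fix $S$ and $\delta$, and let $A$ and $H$ grow.
\end{rem}

\section{Conclusion}

We determined the minimax sample complexity of finite discounted MDPs with an adaptive generative oracle, up to absolute constants, for policies, value functions and Q-functions. Target Q-learning attains it when combined with replay and greedy resampling. Our model-free result is weaker in two respects. It is optimal up to constants only for $\eps\le H/\Lambda^3$, and it returns values but not an $\eps$-optimal policy. We leave both points open.

\begin{thebibliography}{99}\small
\bibitem{azar} M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.
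\bibitem{cgl} L.~Chen, A.~Gupta, and J.~Li. Pure exploration of multi-armed bandit under matroid constraints. \emph{COLT}, 2016.
\bibitem{clz} Z.~Chen, C.~Lu, and Z.~Zhang. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.
\bibitem{evendar} E.~Even-Dar, S.~Mannor, and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 7, 2006.
\bibitem{feng} F.~Feng, W.~Yin, and L.~F. Yang. How does an approximate model help in reinforcement learning? arXiv preprint, 2019.
\bibitem{jin} Y.~Jin, I.~Karmarkar, A.~Sidford, and J.~Wang. Truncated variance reduced value iteration. arXiv:2405.12952, 2024.
\bibitem{kalyanakrishnan} S.~Kalyanakrishnan, A.~Tewari, P.~Auer, and P.~Stone. PAC subset selection in stochastic multi-armed bandits. \emph{ICML}, 2012.
\bibitem{lee} D.~Lee and N.~He. Periodic Q-learning. \emph{L4DC}, 2020.
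\bibitem{li2020} G.~Li, Y.~Wei, Y.~Chi, Y.~Gu, and Y.~Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. \emph{NeurIPS}, 2020.
\bibitem{lxy} Z.~Li, T.~Xu, and Y.~Yu. A note on target Q-learning for solving finite MDPs with a generative oracle. arXiv preprint, March 2022.
\bibitem{mt} S.~Mannor and J.~N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. \emph{JMLR}, 5, 2004.
\bibitem{mnih} V.~Mnih et al. Human-level control through deep reinforcement learning. \emph{Nature}, 518, 2015.
\bibitem{sidford} A.~Sidford, M.~Wang, X.~Wu, L.~F. Yang, and Y.~Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. \emph{NeurIPS}, 2018.
\bibitem{singh} S.~P. Singh and R.~C. Yee. An upper bound on the loss from approximate optimal-value functions. \emph{Machine Learning}, 16, 1994.
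\bibitem{wainwright} M.~J. Wainwright. Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697, 2019.
\bibitem{weissmann} S.~Weissmann, T.~Aach, B.~Wille, S.~Kassing, and L.~D\"oring. The role of target update frequencies in Q-learning. arXiv:2602.03911, 2026.
\bibitem{zc} M.~Zurek and Y.~Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
\end{thebibliography}

\appendix
\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:elim}}

We first show that one test per transition row suffices to compare empirical and true values. Fix $\alpha\in(0,H]$. In this subsection, let $\lambda=\alpha/(10H^2)$ and $\beta=\alpha/(5H)$. For $V\in[0,H]^S$, define
\[
F=2HV-V^2\in[0,H^2]^S,\qquad V^\pm=V\pm2\lambda F .
\]
Call an estimate $\widehat P_{sa}$ of the row $P_{sa}$
\begin{align*}
\text{\emph{$V$-high}}\quad&\text{if }(\widehat P_{sa}-P_{sa})V^+>2\lambda\Var_{sa}(V)+\beta,\\
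\text{\emph{$V$-low}}\quad&\text{if }(P_{sa}-\widehat P_{sa})V^->2\lambda\Var_{sa}(V)+\beta .
\end{align*}

\begin{lem}[Comparison of Values]\label{lem:compare}
Let $V\in[0,H]^S$ and let $\pi$ be a deterministic policy.
\begin{enumerate}
\item[(a)] For fixed $V$, the empirical row of $n$ i.i.d.\ samples is $V$-high with probability at most $\exp(-n\alpha^2/(50H^3))$. The same holds for $V$-low.
\item[(b)] If every pair $(s,a)$ with $a=\pi(s)$ satisfies $V(s)\ge r(s,a)+\gamma P_{sa}V$ and has a row that is not $V$-high, then $\widehat V^\pi\le V+2\alpha/5$.
\item[(c)] If $V=V^\pi$ and no row $\widehat P_{s\pi(s)}$ is $V$-low, then $\widehat V^\pi\ge V-2\alpha/5$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $4\lambda H\le0.4$, the maps $v\mapsto v\pm2\lambda(2Hv-v^2)$ are $1.4$-Lipschitz on $[0,H]$. Hence $\Var_{sa}(V^\pm)\le2\Var_{sa}(V)$, and $V^\pm$ has span at most $1.4H\le1/\lambda$. Part (a) follows from Lemma~\ref{lem:conc}(a), because $\lambda\beta=\alpha^2/(50H^3)$.

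In (b) and (c), let $a=\pi(s)$. Rewards are nonnegative, so $V(s)\ge\gamma P_{sa}V$. Lemma~\ref{lem:var} then gives $\gamma\Var_{sa}(V)+\gamma P_{sa}F\le F(s)$. In case (b),
\[
r(s,a)+\gamma\widehat P_{sa}V^+\le r(s,a)+\gamma P_{sa}V+2\lambda\gamma\big(P_{sa}F+\Var_{sa}(V)\big)+\beta\le V^+(s)+\beta .
\]
Iterating this inequality yields $\widehat V^\pi\le V^++H\beta\le V+2\lambda H^2+H\beta=V+2\alpha/5$. In case (c), the same computation gives $r(s,a)+\gamma\widehat P_{sa}V^-\ge V^-(s)-\beta$. Thus $\widehat V^\pi\ge V^--H\beta\ge V-2\alpha/5$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
Take $\alpha=\eps_j$ and put $L=\log(44S/\delta_j)$. We may assume that an infinite i.i.d.\ sequence of samples is drawn in advance for each active pair, and that the algorithm reads it in order. For $b\ge1$, \emph{row $(s,a,b)$} is the empirical distribution of the first $bN$ samples of $(s,a)$. For fixed $V$, this row is $V$-high with probability at most $e^{-bL}$, and likewise $V$-low.

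\emph{Step 1: the optimal value is never much underestimated.} Let $\pi_{\rm old}$ be a deterministic policy on the active actions with value $V_{\rm old}$. With probability at least $1-2Se^{-L}\ge1-\delta_j$, no row $(s,\pi_{\rm old}(s),b)$ is $V_{\rm old}$-low. Let $\widehat V_t$ denote values in the empirical MDP used in round $t$. By \eqref{eq:replay} and Lemma~\ref{lem:compare}(c),
\begin{equation}\label{eq:low}
\widehat V_t^{\pi_t}\ge\widehat V_t^{\pi_{\rm old}}-H/N\ge V_{\rm old}-3\alpha/5\qquad\text{for all }t\le T,
\end{equation}
where we used $H/N\le\alpha^2/(50H^2)\le\alpha/5$.

\emph{Step 2: few rows are high, simultaneously for all policies.} Fix a deterministic policy $\bar\pi$ on the active actions. Let $Z_{sa}$ be the number of $b\ge1$ for which row $(s,a,b)$ is $V^{\bar\pi}$-high. These $Sm$ variables are independent. If $Z_{sa}\ge z\ge1$, then some row with $b\ge z$ is high. Therefore
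\[
\E\big[(e/\delta_j)^{Z_{sa}}\big]\le1+\sum_{b\ge1}(e/\delta_j)^be^{-bL}\le1+\sum_{b\ge1}(16S)^{-b}\le1+\frac1{8S}.
\]
By Markov's inequality and $T\ge m/4$,
\[
\PP\Big(\sum_{s,a}Z_{sa}\ge T\Big)\le e^{m/8}(\delta_j/e)^T\le e^{-m/8}\delta_j .
\]
There are $m^S$ choices of $\bar\pi$, and $S\log m\le S\sqrt m\le m/8$ because $m\ge64S^2$. So with probability at least $1-\delta_j$, for \emph{every} $\bar\pi$ fewer than $T$ rows are $V^{\bar\pi}$-high.

\emph{Step 3: some round uses no high row.} Assume the events of Steps 1 and 2. The vector $V_{\rm new}$ is the value of one of the policies $\bar\pi$, so fewer than $T$ rows are $V_{\rm new}$-high. In round $t$, the policy $\pi_t$ uses the current rows of the pairs $(s,\pi_t(s))$. These pairs are then resampled, so different rounds use disjoint sets of rows. Hence some $\pi_t$ uses no $V_{\rm new}$-high row.

All actions of this $\pi_t$ survive the stage, so $V_{\rm new}(s)\ge r(s,a)+\gamma P_{sa}V_{\rm new}$ for $a=\pi_t(s)$. Lemma~\ref{lem:compare}(b) gives $\widehat V_t^{\pi_t}\le V_{\rm new}+2\alpha/5$. Combining this with \eqref{eq:low} proves $V_{\rm new}\ge V_{\rm old}-\alpha$.
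\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:elim}]
We have $\sum_j\eps_j\le\eps/2$ and $\sum_j2\delta_j\le\delta/2$. By Lemma~\ref{lem:stage}, with probability at least $1-\delta/2$ the optimal value $V_{\rm fin}$ over the final active actions lies between $V^\star-\eps/2$ and $V^\star$.

The final MDP has $m$ actions at every state and is sampled afresh. Apply Lemma~\ref{lem:zc} to it with failure probability $\delta/2$. The choice of $n$ gives $\xi\le\eps/4$, and \eqref{eq:replay} verifies the condition on $\pi$. Hence $V^\pi\ge V_{\rm fin}-\eps/4$ and $\|V-V_{\rm fin}\|_\infty\le\eps/4+H/n\le\eps/2$. Both accuracy claims follow.

Stage $j$ has $m\le3^{-j}A$ and uses at most $2SmN$ samples. The loop therefore uses
\[
O\Big(SAH^3\eps^{-2}\sum_{j\ge0}(3/4)^j\big(\log(S/\delta)+j\big)\Big)=O\big(SAH^3\eps^{-2}\log(S/\delta)\big)
\]
samples. The last step uses $Smn$ samples with $m\le\min\{A,64S^2\}$, which obeys the same bound.
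\end{proof}

\subsection{Proof of Theorem~\ref{thm:multi}}

Put $\zeta=2^{-I}\Lambda\le1$. Call a vector $U$ \emph{admissible} if $V^\star\le U\le H$ and
\[
U(s)-r(s,a)-\gamma P_{sa}U\ge-\zeta\qquad\text{for all }(s,a).
\]
The constant vector $H$ is admissible.

\begin{lem}[One Epoch]\label{lem:epoch}
Condition on the history before epoch $i$, and let $u=H\eta$. Suppose that $U_0$ is admissible and $U_0\le V^\star+u$. With probability at least $1-4Se^{-L}-6SAKe^{-\Lambda}$, the vector $U_K$ is admissible and $U_K\le V^\star+u/2$.
\end{lem}

\begin{proof}
\emph{Step 1: the good event.} Assume that infinitely many batches are drawn in advance for each pair. Let $\mu^b(s,a)$ be the mean of the first $b$ batches, so that $\mu(s,a)$ always equals some $\mu^b(s,a)$. Define the \emph{excess}
\[
x(s,a,b)=\big(\mu^b(s,a)-P_{sa}U_0-4\lambda\Var_{sa}(U_0)-\beta\big)_+ .
\]
Consider the following events.
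\begin{enumerate}
\item[(E1)] Every estimate $\mu_j$ satisfies $-\beta/J\le\mu_j(s,a)+P_{sa}X_j\le4\lambda_j\Var_{sa}(X_j)+\beta/J$.
\item[(E2)] $\mu^b(s,a)\ge P_{sa}U_0-\beta$ for all $s,b$ and $a=\pi^\star(s)$.
\item[(E3)] $\mu^b(s,a)\ge P_{sa}U_0-\zeta$ for all $s,a,b$.
\item[(E4)] $\sum_{s,a,b}x(s,a,b)\le A\beta$.
\end{enumerate}
Lemma~\ref{lem:conc}(b) applies to all labels, because $\lambda H\le1/4$ and $\lambda_j2^j\eta=\theta\le1/4$. There are at most $2SAK$ estimates in (E1), each formed from fresh samples after $X_j$ is determined. So (E1) fails with probability at most $4SAKe^{-\Lambda}$. Since $\lambda N\beta\ge L$, (E2) fails with probability at most $S\sum_be^{-bL}\le2Se^{-L}$. Since $\lambda N\ge L/\beta\ge2^I$, (E3) fails with probability at most $2SAe^{-\Lambda}$. Integrating the upper tail gives
\[
\E\,x(s,a,b)\le e^{-bL}/(b\lambda N)\le\beta e^{-bL}.
\]
By Markov's inequality, (E4) fails with probability at most $2Se^{-L}$. From now on, assume that all four events hold.

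\emph{Step 2: admissibility is preserved.} Let $U_k$ be admissible. By \eqref{eq:dyadic} and (E1)--(E3), throughout step $k$ we have $Q(s,a)\ge r(s,a)+\gamma P_{sa}U_k-\zeta$ for all pairs. For $a=\pi^\star(s)$ we also have $Q(s,a)\ge r(s,a)+\gamma P_{sa}U_k\ge V^\star(s)$. Thus each of $U_k(s),v_1,\dots,v_R$ is at least
\[
\max\Big\{V^\star(s),\ \max_a\big[r(s,a)+\gamma P_{sa}U_k\big]-\zeta\Big\},
\]
and so is $U_{k+1}(s)$. Since $U_{k+1}\le U_k$, the vector $U_{k+1}$ is admissible. In particular, $W_k:=U_k-V^\star\in[0,u]^S$ for all $k\le K$.

\emph{Step 3: a potential for the variances.} Let $F=2HU_0-U_0^2\in[0,H^2]^S$. Admissibility gives $U_0(s)-\gamma P_{sa}U_0\ge-\zeta$, so Lemma~\ref{lem:var} yields
\begin{equation}\label{eq:var0}
\gamma\Var_{sa}(U_0)\le F(s)-\gamma P_{sa}F+2H\zeta .
\end{equation}
Fix $(s,a)$, let $\Delta=V^\star(s)-Q^\star(s,a)\ge0$, and write
\[
g_l=U_l(s)-r(s,a)-\gamma P_{sa}U_l=W_l(s)-\gamma P_{sa}W_l+\Delta .
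\]
We have $X_j(s)-\gamma P_{sa}X_j=g_{k_{j+1}}-g_{k_j}$. Every $g_l$ is at least $-\zeta$, so the positive part of this difference is at most $g_{k_{j+1}}+\zeta$. With $d_j=2^j\eta$, Lemma~\ref{lem:var} gives
\begin{equation}\label{eq:varj}
\gamma\Var_{sa}(X_j)\le F_j(s)-\gamma P_{sa}F_j+2d_j(\Delta+\zeta),\qquad F_j:=2d_jW_{k_{j+1}}-X_j^2 .
\end{equation}
Since $0\le X_j\le\min\{d_j,W_{k_{j+1}}\}$, we have $0\le F_j\le2d_ju$. For $k<K$, define $\Phi_k=4\lambda F+4\sum_j\lambda_jF_j$ with the $F_j$ of step $k$, and set $\Phi_K=\Phi_{K-1}$. Then
\[
0\le\Phi_k\le4\lambda H^2+8\theta Ju=\beta H/2+\beta H/\Lambda\le\beta H .
\]
The vector $F_j$ changes at most $K/2^j$ times. At each change, $W_{k_{j+1}}$ moves by at most $2d_j$ and $X_j^2$ by at most $d_j^2$, so $F_j$ moves by at most $5d_j^2$. Hence $\rho_k:=\|\Phi_{k+1}-\Phi_k\|_\infty$ satisfies
\begin{equation}\label{eq:rho}
\sum_{k<K}\rho_k\le20\,\theta JK\eta\le K\beta .
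\end{equation}

Now suppose that $(s,a)$ is selected in step $k$ while it has $b$ batches, and write $x=x(s,a,b)$. By (E1), \eqref{eq:var0} and \eqref{eq:varj},
\[
Q(s,a)\le r(s,a)+\gamma P_{sa}U_k+\Phi_k(s)-\gamma P_{sa}\Phi_k+8\lambda H\zeta+8\theta J(\Delta+\zeta)+4\beta+x .
\]
Here $r(s,a)+\gamma P_{sa}U_k=V^\star(s)-\Delta+\gamma P_{sa}W_k$. The parameters satisfy $8\theta J\le1$, $8\lambda H\zeta\le\beta$ and $8\theta J\zeta\le\beta$. In particular, the terms in $\Delta$ have a nonpositive sum. With $M_k=\max_s(W_k-\Phi_k)(s)$, we obtain
\begin{equation}\label{eq:select}
Q(s,a)-V^\star(s)-\Phi_k(s)\le\gamma M_k+6\beta+x .
\end{equation}

\emph{Step 4: resampling limits the total excess.} For each state, take the smallest excess among its $R$ selections in step $k$. Let $x_k$ be the maximum of these numbers over the states. Then $Rx_k$ is at most the sum of the excesses of all selections in step $k$. Each triple $(s,a,b)$ is selected at most $B$ times in the epoch, and $B/R\le2K/A$. By (E4),
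\begin{equation}\label{eq:excess}
\sum_{k<K}x_k\le\frac BR\sum_{s,a,b}x(s,a,b)\le2K\beta .
\end{equation}

\emph{Step 5: contraction.} The update gives $U_{k+1}(s)\le\max\{U_k(s)-\eta,\min_tv_t\}$. Since $M_k\le u=H\eta$, we have $M_k-\eta\le\gamma M_k$. Therefore \eqref{eq:select} implies
\[
M_{k+1}\le\gamma M_k+6\beta+x_k+\rho_k .
\]
Unrolling this recursion and using \eqref{eq:rho}, \eqref{eq:excess} and $2H\le K<4H$, we conclude that
\[
W_K\le M_K+\beta H\le\gamma^Ku+7\beta H+3K\beta\le(e^{-2}+19/64)\,u<u/2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Apply Lemma~\ref{lem:epoch} for $i=0,\dots,I-1$. If no epoch fails, the output is admissible and has error at most $H2^{-I}\le\eps$. The definitions give $I,J\le\Lambda\le e^{\Lambda/2}$. So the total failure probability is at most
\[
4S\sum_{l\ge1}\Big(\frac{\delta}{8S}\Big)^{2^l}+24\,SAH\,e^{-\Lambda/2}\le\frac\delta2+\frac\delta2 .
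\]

In one epoch, each state receives $A$ initial batches and at most $KR/B\le2A$ further ones. In epoch $i$ we have $N=O(H2^{I+i}\log(S/\delta))$. All batches together therefore use
\[
O\big(SAH4^I\log(S/\delta)\big)=O\big(SAH^3\eps^{-2}\log(S/\delta)+SAH\Lambda^3\big)
\]
samples. Level $j$ is refreshed $K/2^j$ times per epoch, and $n_j=O(2^jJ^2\Lambda^2)$. All levels together use $O(SA\,IKJ^3\Lambda^2)=O(SAH\Lambda^6)$ samples.

Means are computed online at constant cost per sample. With a heap over the actions of the current state, the remaining work is $O(SAJ+SR\log(2A))$ per step, which is within the bound. The algorithm stores $O(J)$ numbers per pair and $O(J)$ targets.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:q}]
Run either algorithm with parameters $(\eps/2,\delta/2)$. On its success event, $V\in[0,H]^S$ and $\|V-V^\star\|_\infty\le\eps/2$. At each pair, average $r(s,a)+\gamma V(s')$ over $\lceil2H^2\eps^{-2}\log(4SA/\delta)\rceil$ fresh samples. By Hoeffding's inequality, with probability at least $1-\delta/2$ all averages are within $\eps/2$ of their means, and hence within $\eps$ of $Q^\star$.
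\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:offline}]
Alias tables, built in $O(\nnz(P))$ operations, simulate the oracle at constant cost per query. Run Algorithm~\ref{alg:multi} with accuracy $\eps/(2H)$, but draw no batches and set $\mu(s,a)=P_{sa}U_0$ exactly. Then (E2)--(E4) hold trivially, and the rest of the proof is unchanged. The cost is $O(\nnz(P)\Lambda+SAH\Lambda^6)$. A policy that maximizes $r(s,a)+\gamma P_{sa}V$ at every state loses at most $2H\|V-V^\star\|_\infty\le\eps$ \citep{singh}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We reduce from a testing problem. There are $G$ groups of $m$ coins. Each group is either \emph{plain}, meaning that all its coins have bias $p$, or \emph{special}, meaning that one coin has bias $p'$ and the others have bias $p$. Here $p,p'\in(0,1)$ are known and distinct. Let $\kappa=\KL(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))$, and recall that $\kappa\le(p-p')^2/(p'(1-p'))$.

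\begin{lem}[Classifying All Groups]\label{lem:coins}
Let $\delta\le1/4$. An adaptive algorithm that, on every instance, classifies all groups correctly with probability at least $1-\delta$ makes $\Omega(Gm\kappa^{-1}\log(G/\delta))$ flips in expectation on some instance.
\end{lem}

\begin{proof}
By taking majority votes over a constant number of runs, we may assume $\delta\le1/64$. We may also assume that the expected number of flips is finite on every instance. Make each group special independently with probability $1/2$, with its special coin chosen uniformly. Let $\PP$ be the resulting law.

The transcript consists of all flips and the internal randomness. Let $\ell_{ga}$ be the likelihood ratio of $p'$ against $p$ for the observed flips of coin $a$ in group $g$, and put $\ell_g=\frac1m\sum_a\ell_{ga}$. The likelihood of a transcript factorizes over the groups. So the groups are independent given the transcript, and group $g$ is special with posterior probability $\ell_g/(1+\ell_g)$.

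Put $w_g=\min\{1,\ell_g\}/(1+\ell_g)$. The posterior probability that all answers are correct is at most $\prod_g(1-w_g)\le\exp(-\sum_gw_g)$. Since $1-e^{-y}\ge\frac12\min\{1,y\}$ for $y\ge0$,
\[
\E\min\Big\{1,\sum_gw_g\Big\}\le2\delta .
\]
Let $\tau=16\delta/G\le1/4$, and let $\phi$ be the fraction of groups with $w_g>\tau/2$. Then $\min\{1,\sum_gw_g\}\ge8\delta\phi$, so $\E\phi\le1/4$. Moreover, $w_g\le\tau/2$ implies $\ell_g\le\tau$ or $\ell_g\ge1/\tau$. Hence
\begin{equation}\label{eq:confident}
\frac1G\sum_g\big[\PP(\ell_g\le\tau)+\PP(\ell_g\ge1/\tau)\big]\ge\frac34 .
\end{equation}

Let $\PP_g^0$ and $\PP_g^1$ be the laws of the transcript given that $g$ is plain and special, respectively. Their average is its law under $\PP$, and $d\PP_g^1/d\PP_g^0=\ell_g$. Therefore $\PP(\ell_g\ge1/\tau)\le(1+\tau)/2\le5/8$ and $\PP(\ell_g\le\tau)\le\frac58\PP_g^0(\ell_g\le\tau)$. By \eqref{eq:confident}, $\sum_g\PP_g^0(\ell_g\le\tau)\ge G/5$.

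The function $y-1-\log y$ is nonnegative, and it is at least $\frac14\log(1/\tau)$ on $(0,\tau]$. Also $\log(1/\tau)\ge\frac13\log(G/\delta)$, because $G/\delta\ge64$. Thus
\[
\sum_g\KL(\PP_g^0\|\PP_g^1)=\sum_g\E_g^0[\ell_g-1-\log\ell_g]\ge\frac G{60}\log\frac G\delta .
\]
Let $n_g$ be the number of flips in group $g$. Convexity and Wald's identity give
\[
\KL(\PP_g^0\|\PP_g^1)\le\frac1m\sum_a\E_g^0[-\log\ell_{ga}]=\frac\kappa m\E_g^0[n_g]\le\frac{2\kappa}m\E[n_g].
\]
Hence $\E\sum_gn_g\ge Gm\log(G/\delta)/(120\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) We combine the self-loop construction of \citep{azar} with a known reference action, as in \citep{mt}. Let $h=1/H\le1/2$ and $y=20\eps/H\le1/4$. One state is absorbing with reward $0$. At every other state, each action has reward $1$ and either stays or exits to the absorbing state. The reference action exits with probability $h(1-y)$. The other $A-1$ actions form a group of coins with exit probabilities $p=h$ and $p'=h(1-2y)$. So $G=S-1$, $m=A-1$ and $\kappa\le16hy^2=6400\,\eps^2/H^3$. Each query can be simulated with at most one flip.

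A stationary policy with mean exit probability $q\le h$ at a state has value $f(q)=1/(h+\gamma q)$ there, and $-f'(q)\ge H^2/8$. The optimal values of plain and special states thus differ by at least $Hy/8>2\eps$. So an $\eps$-accurate value classifies all groups.

Given a policy instead, declare a state plain exactly when the reference action has probability above $1/2$. If this declaration is wrong, the mean exit probability exceeds the optimal one by at least $hy/2$, and the policy loses at least $Hy/16>\eps$. So an $\eps$-optimal policy also classifies all groups. Lemma~\ref{lem:coins} proves (a).

(b) An $\eps$-accurate Q-function gives an $\eps$-accurate value, so the bound in (a) applies. For the second term, take two absorbing states with rewards $1$ and $0$. Each of the other $(S-2)A$ pairs has reward $0$. It moves to the first absorbing state with probability $p=1/2$ or $p'=1/2+5\eps/H$, and to the second otherwise. The two possible values of $Q^\star(s,a)$ differ by $5\gamma\eps>2\eps$, and $\kappa\le125\,\eps^2/H^2$. Lemma~\ref{lem:coins} with $G=(S-2)A$ and $m=1$ gives $\Omega(SAH^2\eps^{-2}\log A)$. The larger of the two bounds is at least half their sum.
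\end{proof}

\section{Technical Lemmas}

The first lemma is a one-step form of the total variance argument of \citep{azar}. Quadratic potentials of this kind are also used in \citep{clz}.

\begin{lem}[One-Step Variance]\label{lem:var}
For $X\in[0,d]^S$ and every $(s,a)$,
\[
\gamma\Var_{sa}(X)\le\gamma P_{sa}X^2-X(s)^2+2d\,\big(X(s)-\gamma P_{sa}X\big)_+ .
\]
\end{lem}

\begin{proof}
Let $y=\gamma P_{sa}X\in[0,d]$. Then $\gamma\Var_{sa}(X)\le\gamma P_{sa}X^2-y^2$ and $X(s)^2-y^2\le2d(X(s)-y)_+$.
\end{proof}

\begin{lem}[Concentration]\label{lem:conc}
Fix $(s,a)$ and a vector $X$ of span at most $d$. Let $\sigma^2=\Var_{sa}(X)$, $\lambda>0$ and $y\ge0$.
\begin{enumerate}
\item[(a)] Let $\lambda d\le1$, and let $\widehat P_{sa}$ be the empirical row of $n$ i.i.d.\ samples. Each of the two events $\pm(\widehat P_{sa}-P_{sa})X>\lambda\sigma^2+y$ has probability at most $e^{-n\lambda y}$.
\item[(b)] Let $\lambda d\le1/4$, and let $\overline Y$ be the mean of $n$ independent $(X,\lambda)$-labels. Each of the events $\overline Y<P_{sa}X-y$ and $\overline Y>P_{sa}X+4\lambda\sigma^2+y$ has probability at most $e^{-n\lambda y}$.
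\end{enumerate}
\end{lem}

\begin{proof}
We use $e^z\le1+z+z^2$ for $|z|\le1$. In (a), the variable $Z=X(s')-P_{sa}X$ satisfies $\E e^{\pm\lambda Z}\le e^{\lambda^2\sigma^2}$.

In (b), let $Z$ be one label minus $P_{sa}X$. Then $|\lambda Z|\le\lambda d+\lambda^2d^2\le1$ and $\E Z=2\lambda\sigma^2$. The triangle inequality in $L^2$ gives $\E Z^2\le(1+\sqrt2\lambda d)^2\sigma^2\le2\sigma^2$. Hence $\E e^{-\lambda Z}\le1$ and $\E e^{\lambda Z}\le e^{4\lambda^2\sigma^2}$. All four tail bounds now follow from Chernoff's method.
\end{proof}

\begin{lem}[Plug-in Method; main discounted theorem of \citep{zc}]\label{lem:zc}
Consider an MDP with $S\ge2$ states, $m$ actions and known rewards in $[0,1]$. Form the empirical MDP from $n$ independent samples per pair, and let $\xi=37\sqrt{H^3\log(16Sm/\delta)/n}$. With probability at least $1-\delta$, we have $\|\widehat Q^\star-Q^\star\|_\infty\le\xi$, and every stationary policy $\pi$ with $\|\widehat V^\star-\widehat V^\pi\|_\infty\le H/n$ satisfies $V^\pi\ge V^\star-\xi$.
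\end{lem}

\end{document}
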